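\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Quantum Algorithms for Online Convex Optimization\\ with Optimally Few Query Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a superposition a quantum player needs in zeroth-order online convex optimization. He, Yang, Zhang and Li obtained $O(\sqrt T)$ regret in dimension $n$, with probability $1-\delta$, from $O(1)$ evaluation queries per round. Each of their queries has $\Theta(n\log(nT/\delta))$ address qubits. We determine, up to constant factors, the regret attainable with $O(1)$ queries of $q$ address qubits. (i) Against their completely adaptive adversary it is $\min\{T,\sqrt{T(1+n/q)}\}$. In particular, their guarantee holds with one query on $n+O(\log(T/\delta))$ qubits, prepared and measured one at a time. (ii) Against the adaptive adversary of the classical bandit literature it is $\sqrt{T(1+n/2^q)}$, once $T$ exceeds a fixed polynomial in $n$. Thus $\log_2n+O(1)$ qubits per query give dimension-free regret for all Lipschitz convex losses, an exponential reduction. The second algorithm keeps a quantum memory between rounds, and we prove that this is necessary.
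\end{abstract}

\section{Introduction}

Jordan's algorithm \cite{Jordan} finds a gradient by evaluating a function on a superposition of grid points. It underlies the quantum speedups for convex optimization from function values \cite{AGGW,CCLW}. He, Yang, Zhang and Li \cite{HYZL} brought it to the online setting and showed that a constant number of quantum evaluations per round is as useful as a gradient. Their regret is optimal, and so is the order of their query count. Each query, however, is a superposition of $(nT/\delta)^{\Theta(n)}$ points. This paper strengthens their main theorem by reducing that resource, and proves matching lower bounds.

\subsection{Online convex optimization}

Let $\K\subset\R^n$ be a convex body of diameter at most $D$. In round $t=1,\dots,T$, with $T\ge2$, a player picks $x_t\in\K$ and an adversary picks a convex $G$-Lipschitz loss $f_t:\K\to\R$. The player may then query $f_t$. Performance is measured by
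\[
\Reg=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\K}\sum_{t=1}^Tf_t(x).
\]
We use the terminology of \cite{HYZL}. A \emph{completely adaptive} adversary chooses $f_t$ knowing $x_1,\dots,x_t$. An \emph{adaptive} one knows $x_1,\dots,x_{t-1}$, and an \emph{oblivious} one knows none of the plays.

\subsection{Related work}

\noindent\textbf{First-order oracles.} Online gradient descent has regret $O(DG\sqrt T)$ \cite{Zink}, which is optimal even with full information \cite{ABRT}. If each gradient is compressed to $r\le n$ classical bits, the lower bound of \cite[Theorem 5]{ACMT} for stochastic optimization gives regret $\Omega(DG\sqrt{nT/r})$ for large $T$.

\smallskip\noindent\textbf{Classical zeroth-order oracles.} Two evaluations per round give regret $O(DG\sqrt{nT})$ \cite{Shamir}. Lower bounds of this order go back to \cite{DJWW}.

\smallskip\noindent\textbf{Quantum zeroth-order oracles.} Theorem 1 of \cite{HYZL} gives regret $O(DG\sqrt T)$ with probability $1-\delta$, using four queries per round. Its extension to exp-concave losses \cite{HLLLL} also uses $O(n\log(nT/\delta))$ qubits. Both algorithms reset their registers every round. For offline problems, later work treats inexact oracles \cite{Aug} and lower bounds on the number of queries \cite{Childs,Aug2}. We know of no earlier trade-off between regret and the number of qubits in a query.

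\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
Result & Feedback per round & Adversary & Regret$/DG$\\\hline
\cite{Zink} & gradient & compl.\ adaptive & $O(\sqrt T)$\\
\cite{Shamir} & 2 classical queries & adaptive & $O(\sqrt{nT})$\\
\cite{HYZL} & 4 queries, $q=\Theta(n\log\frac{nT}\delta)$ & compl.\ adaptive & $O(\sqrt T)$\\\hline
Thm.\ \ref{T1}(a) & 1 query, $q=n+\lceil\log_2\frac T\delta\rceil$ & compl.\ adaptive & $O(\sqrt T)$\\
Thms.\ \ref{T1}, \ref{T3} & 3 queries, any $q\ge1$ & compl.\ adaptive & $\Theta(\sqrt{T(1+n/q)})$, $T\ge n$\\
Thms.\ \ref{T1}, \ref{T3} & the same, memoryless & adaptive & $\Theta(\sqrt{T(1+n/q)})$, $T\ge n^3$\\
Thms.\ \ref{T2}, \ref{T3} & 2 queries, any $q\ge1$ & adaptive & $\Theta(\sqrt{T(1+n/2^q)})$, $T\ge n^{39}$
\end{tabular}
\caption{Here $q$ is the number of address qubits per query. The last three rows give the minimax expected regret over the worst body $\K$.}
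\end{table}

\subsection{Problem setting and our contributions}

In a \emph{$q$-qubit query}, the player fixes a classical list of points $p_1,\dots,p_N\in\K$ with $N\le2^q$ and applies
\[
\ket a\ket y\mapsto\ket a\ket{y+f_t(p_a)}.
\]
The case $q=0$ is a classical evaluation. The queries of \cite{HYZL} have this form, with a grid as the list. The number $q$ counts the address register $\ket a$ only. It does not count the value register, the workspace that computes $f_t(p_a)$, or the player's private memory. A player is \emph{memoryless} if it keeps only classical data between rounds.

Our quantum queries use only the map $\ket a\mapsto e^{if_t(p_a)/r}\ket a$. One query gives this map to any desired accuracy by phase kickback \cite{Jordan}. As in \cite{HYZL}, the oracle is as precise as required, and we treat real arithmetic as exact. Our lower bounds allow the stronger query $\sum_a\ket a\bra a\otimes\mathcal U(f_t(p_a))$ for any family of unitaries $\mathcal U(\cdot)$. They also allow arbitrary private randomness and arbitrary measurements with countably many outcomes.

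Our results are the following.
\begin{itemize}
\item[(i)] Against the completely adaptive adversary, a memoryless player attains expected regret $O(DG\sqrt{T(1+n/q)})$. The high-probability guarantee of \cite{HYZL} needs only one query of $n+\lceil\log_2(T/\delta)\rceil$ qubits per round. (Theorem \ref{T1})
\item[(ii)] Against the adaptive adversary, a player with quantum memory attains expected regret $O(DG(\sqrt{T(1+n/2^q)}+n^{19}\log^{3/2}T))$. For long horizons, a superposition of $2n$ points therefore gives regret $O(DG\sqrt T)$. (Theorem \ref{T2})
\item[(iii)] Both leading terms are optimal. The gain from $q$ to $2^q$ is impossible if the adversary is completely adaptive or the player is memoryless. (Theorem \ref{T3})
\end{itemize}

We now describe the methods and their origins. Nonsmooth losses are made locally linear by a random shift, as in \cite{LSV,AGGW,CCLW,HYZL}. For (i), each qubit senses one Gaussian direction. As in one-bit compressed sensing \cite{PV}, this gives the gradient up to a scalar that depends on its norm, and we estimate that scalar as well.

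For (ii), no single gradient is ever estimated well. Each query adds the gradient to the momentum of a memory register, which is read only rarely. The mechanism is a finite-dimensional analogue of a geometric phase gate \cite{SM}, built from Grover's reflection. It is known in quantum metrology that many uses of a channel can be more informative per use than a single use \cite{ZJ}. We need an explicit unbiased estimator of $n$ parameters, and remove the bias by a Fourier shift rule in the spirit of \cite{Theis}. Rare updates would normally increase the regret. We offset this by overshooting once at every readout. Nonsmoothness can make the overshoot costly, but it then supplies curvature, which we use as in the online Newton step \cite{HAK}. The constraint is handled by a distance penalty, as in \cite{CO}.

For (iii), we combine a partial measurement argument \cite{BZ} with the orthogonal adversary of \cite{ABRT,CYLK} and with Assouad's method as used in \cite{DJWW,ACMT}.

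Sections \ref{S2}, \ref{S3} and \ref{S4} prove the three theorems. Appendix \ref{AppA} collects notation, and Appendix \ref{AppB} proves the lemmas. In all algorithms and upper-bound proofs we rescale and translate so that $D=G=1$ and $0\in\K$.

\section{Online convex optimization without quantum memory}\label{S2}

\subsection{Algorithm}

Fix a closed axis-parallel cube $Q_0$ in the interior of $\K$. For $p\in\K$, let $z$ be uniform in $p+(Q_0-p)/T$ and let $g=\nabla f_t(z)$. This gradient exists almost surely, and $\|g\|\le1$. Write $\bar g_t(p)=\E g$. Since $\|z-p\|\le1/T$, convexity gives
\begin{equation}\label{sub}
f_t(p)-f_t(x)\le\ip g{p-x}+2/T\qquad(x\in\K),
\end{equation}
and the same holds with $\bar g_t(p)$ in place of $g$.

An \emph{ideal query} at $p$ with directions $v_1,\dots,v_N$ draws a fresh $z$ and applies $\ket a\mapsto e^{i\ip g{v_a}}\ket a$. On request it also returns a \emph{noisy derivative} $\ip g{v_0}+\mathcal N(0,1)$, for a chosen $v_0$ and the same $g$.

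\begin{lemma}\label{L1}
Let $\delta'>0$, and let an algorithm make at most $2T$ ideal queries. Each of them can be replaced by one real query on $N$ points of $\K$, plus two classical evaluations if a noisy derivative is requested, so that the law of $(x_t,f_t)_{t\le T}$ changes by at most $\delta'$ in total variation. This holds for every adversary.
\end{lemma}

We therefore state both algorithms with ideal queries. For expected regret we take $\delta'=1/T$, which costs $O(1)$ because $|\Reg|\le T$.

Put $\ell=\lfloor q/2\rfloor$, $\theta=1/32$ and $F(x)=\sum_{i=0}^\ell2^i\binom xi/\binom\ell i$.

\begin{algorithm}[H]
\caption{Descent with single-qubit measurements}\label{A1}
\begin{algorithmic}[1]
\STATE Set $x_1=0$.
\FOR{$t=1$ to $T$}
\STATE Play $x_t$. Draw independent $u_1,\dots,u_{2\ell}\sim\mathcal N(0,I)$.
\STATE Apply to $\ket+^{\otimes2\ell}$ an ideal query at $x_t$ with directions $v_b=\theta\sum_jb_ju_j$, $b\in\{0,1\}^{2\ell}$.
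\STATE Measure Pauli $Y$ on the first $\ell$ qubits, with outcomes $Y_j=\pm1$. Set $V=\frac1{\theta\ell}\sum_{j\le\ell}Y_ju_j$.
\STATE Measure Pauli $X$ on the others. If $X_-$ outcomes equal $-1$, set $M=F(\min\{X_-,\lfloor\ell/4\rfloor\})$.
\STATE Set $\hat g_t=MV$ and $x_{t+1}=P_\K(x_t-\eta\hat g_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L2}
Condition on the past and on the gradient $g$ drawn in round $t$. Then $\E V=e^{-\theta^2\|g\|^2/2}g$, $\|\E\hat g_t\|\le1$ and $\|\E\hat g_t-g\|\le3\cdot2^{-\ell}$. Moreover $\xi_t=\hat g_t-\E\hat g_t$ is $\sigma^2$-subgaussian with $\sigma^2=O(1/q)$.
\end{lemma}

\subsection{Analysis for general convex loss functions}

\begin{theorem}\label{T1}
Let the adversary be completely adaptive.
\begin{itemize}
\item[(a)] Let $q\ge\max\{2,\log_2T\}$, $0<\delta\le1/2$ and $\Lambda=1+(n+\ln(1/\delta))/q$. Algorithm \ref{A1} with $\eta=1/\sqrt{\Lambda T}$ makes one $q$-qubit query per round. With probability at least $1-\delta$, its regret is $O(DG\sqrt{\Lambda T})$.
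\item[(b)] For every $q\ge1$, a memoryless player with one $q$-qubit query and two classical evaluations per round attains $\E\Reg=O(DG\sqrt{T(1+n/q)})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since projection is nonexpansive,
\[
2\eta\ip{\hat g_t}{x_t-x}\le\|x_t-x\|^2-\|x_{t+1}-x\|^2+\eta^2\|\hat g_t\|^2\qquad(x\in\K).
\]
Sum over $t$, and use \eqref{sub}, Lemma \ref{L2} and $\|x\|\le1$. This gives
\begin{equation}\label{ogd}
\Reg\le2+3T2^{-\ell}+\frac1{2\eta}+\eta T+\eta\sum_t\|\xi_t\|^2-\sum_t\ip{\xi_t}{x_t}+\Big\|\sum_t\xi_t\Big\|.
\end{equation}
The second term is $O(\sqrt T)$ because $q\ge\log_2T$.

By iterated conditioning, $\sum_t\xi_t$ and $\sum_t\ip{\xi_t}{x_t}$ are $T\sigma^2$-subgaussian. In the same way, \eqref{norm} in Appendix \ref{AppA} gives $\E\exp(\sum_t\|\xi_t\|^2/4\sigma^2)\le2^{nT/2}$. Let $L=\ln(4/\delta)$. By Markov's inequality for these exponential moments, each of
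\[
\sum_t\|\xi_t\|^2\le4\sigma^2(nT+L),\qquad
\Big\|\sum_t\xi_t\Big\|^2\le4\sigma^2T(n+L),\qquad
-\sum_t\ip{\xi_t}{x_t}\le\sigma\sqrt{2TL}
\]
fails with probability at most $\delta/4$. When all three hold, \eqref{ogd} is $O(\sqrt{\Lambda T})$. Apply Lemma \ref{L1} with $\delta'=\delta/4$.

(b) Use all $q$ qubits to form $V$. Request the noisy derivative $Z$ along an independent $u_0\sim\mathcal N(0,I)$, and set $M=e^{\theta Z-\theta^2/2}$. Given $g$, the variable $Z$ has law $\mathcal N(0,1+\|g\|^2)$ and is independent of $V$. Hence $\E M=e^{\theta^2\|g\|^2/2}$ and $\E M^2\le2$. It follows that $\E\hat g_t=g$ and $\E\|\xi_t\|^2\le2(1+n/(\theta^2q))$.

Now \eqref{ogd} holds without its second term. Take expectations, use $\E\|\sum_t\xi_t\|^2=\sum_t\E\|\xi_t\|^2$, and set $\eta=(T(1+n/q))^{-1/2}$.
\end{proof}

With $q=n+\lceil\log_2(T/\delta)\rceil$ we have $\Lambda\le2$. Part (a) then has the same regret, confidence and adversary as \cite[Theorem 1]{HYZL}.

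\section{Online convex optimization with quantum memory}\label{S3}

\subsection{Algorithm}

Throughout this section, $q\ge1$ and
\[
m=\min\{n,2^{q-1}\},\qquad\Lambda=n/m,\qquad\Delta=\frac1{4n^2},\qquad B=\Delta^{-4}=256n^8.
\]
We use a real random variable $\omega$ and an absolute constant $c_0>0$ such that
\begin{equation}\label{omega}
\E\sin(\omega x)=c_0x\quad(|x|\le2),\qquad\E\omega^4=O(1).
\end{equation}
To construct them, fix a smooth, odd, compactly supported function equal to $x$ on $[-2,2]$. It has the form $\int_0^\infty w(s)\sin(sx)\,ds$ with $w$ rapidly decreasing. Draw $s$ with density $|w|/\|w\|_1$, and put $\omega=s\operatorname{sign}w(s)$ and $c_0=1/\|w\|_1$.

The memory is $L^2([-\Delta,\Delta]^n)$, with initial wave function
\[
\phi(u)=\prod_{j=1}^n\Delta^{-1/2}\cos\frac{\pi u_j}{2\Delta}.
\]
It can be replaced by $O(n\log(nT))$ qubits, as explained after the proof of Lemma \ref{L3}. There are three subroutines, and each call uses fresh randomness.

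\medskip\noindent\textsc{Accumulate}$(p)$. Draw a uniform $m$-subset $S\subseteq[n]$ and put $\varepsilon=\omega/\sqrt m$. The address register indexes the $2m\le2^q$ directions $\pm\varepsilon e_j$, $j\in S$. Let $\ket{j,0}$ and $\ket{j,1}$ be the normalized sum and difference of the addresses of $\varepsilon e_j$ and $-\varepsilon e_j$. Define
\[
\ket s=\frac1{\sqrt m}\sum_{j\in S}\ket{j,0},\qquad
\ket{w_j}=\frac2{\sqrt m}\ket s-\ket{j,0},\qquad
J_j=\ket{j,1}\bra{w_j}-\ket{w_j}\bra{j,1},
\]
and $W(u)=\exp(\sum_{j\in S}u_jJ_j)$. Prepare $\ket s$ and apply $W(u)$, controlled by the memory position $u$. Make an ideal query at $p$. Apply $W(u)^\dagger$ and discard the address register.

\medskip\noindent\textsc{Read}. Measure the memory in the Fourier basis $e^{i\ip Pu}$, $P\in(\pi/\Delta)\mathbb Z^n$, and reset it to $\phi$. Return $\hat H=P/\kappa$, where the number $\kappa=\kappa(n,m)$ is defined in \eqref{kappa}.

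\medskip\noindent\textsc{Probe}$(p)$. Draw $j\in[n]$ uniformly. Apply to $\ket+$ an ideal query at $p$ with directions $0$ and $\omega e_j$. Measure Pauli $Y$, with outcome $Y=\pm1$, and return $(n/c_0)Ye_j$. By \eqref{omega}, the mean of the output is $\bar g_t(p)$.

\medskip
The next lemma is the main quantum ingredient. For $m=n$, it estimates a sum of $B$ gradients with mean squared error $O(1)$ per summand, although each query has only $\lceil\log_22n\rceil$ qubits.

\begin{lemma}\label{L3}
Fix losses $f_1,\dots,f_\ell$ and points $p_1,\dots,p_\ell$, where $\ell\ge0$. Start from $\phi$, run \textsc{Accumulate}$(p_t)$ on each $f_t$, and then run \textsc{Read}. With $H=\sum_t\bar g_t(p_t)$,
\[
\E\hat H=H,\qquad\E\|\hat H-H\|^2=O\big(\Lambda(B+\ell^2/B)\big).
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Descent with rare readouts}\label{A2}
\begin{algorithmic}[1]
\STATE Set $y=0$ and $A=I/\eta$, and prepare $\phi$.
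\FOR{$t=1$ to $T$}
\STATE Toss a private coin that declares $t$ a \emph{readout round} with probability $1/B$.
\IF{$t$ is not a readout round}
\STATE Play $x_t=y$ and run \textsc{Accumulate}$(y)$.
\ELSE
\STATE Obtain $\hat H$ from \textsc{Read}. Set $d=-12BA^{-1}\hat H$ and play $x_t=P_\K(y+d)$.
\STATE Let $\nu$ be the unit vector along $y+d-x_t$, or $0$ if that vector vanishes.
\STATE For $i=1,2$, draw a uniform sign $s_i$. Set $V_i=\textsc{Probe}(x_t)+\nu$ if $s_i=1$, and $V_i=\textsc{Probe}(y)$ otherwise.
\STATE Set $\hat C=2s_1s_2(V_1V_2^\top+V_2V_1^\top)$ and $A\leftarrow A+\lambda\hat C$.
\STATE Set $y\leftarrow\arg\min_{x\in\K}\{\ip{\hat H+V_1}x+\frac12\|x-y\|_A^2\}$.
\STATE If $A\succeq I/(2\eta)$ fails, halt and play $y$ in all remaining rounds.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The overshoot $d$ may change the gradient by some vector $a$. The following subgradient bound shows that such a change also produces a negative term.

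\begin{lemma}\label{L4}
In a readout round, with $y$ taken before its update, put $h=\bar g_t(y)$ and $a=\bar g_t(x_t)+\nu-h$. Then $\|a\|\le3$, and for every $x\in\K$,
\[
f_t(x_t)-f_t(x)\le\ip{h+a/2}{y-x}+\ip{h+a}d-\tfrac12|\ip a{y-x}|+4/T.
\]
Also $\|V_i\|=O(n)$. Given everything before Step 9, $\E V_1=h+a/2$ and $\E\hat C=aa^\top$.
\end{lemma}

\subsection{Analysis for general convex loss functions}

\begin{theorem}\label{T2}
Let $\eta=1/\sqrt{\Lambda T}$ and $\lambda=c/(n^2\sqrt{\ln2T})$, where $c>0$ is a small absolute constant. Algorithm \ref{A2} makes either one $q$-qubit query or two one-qubit queries in a round. Against every adaptive adversary,
\[
\E\Reg=O\Big(DG\Big(\sqrt{T(1+n/2^q)}+n^{19}\log^{3/2}T\Big)\Big).
\]
In particular, $\E\Reg=O(DG\sqrt T)$ for $q=\lceil\log_2n\rceil+1$ and $T\ge n^{39}$.
\end{theorem}

\begin{proof}
Fix the adversary's random seed, and draw all $T$ coins in advance. The readout rounds cut time into \emph{epochs}, each ending with a readout, except possibly the last. Let $y_t,A_t$ be the values at the start of round $t$; they are constant on each epoch. Put $h_t=\bar g_t(y_t)$. Let $H_t$ be the sum of $h_s$ over the $\ell_t$ earlier rounds of the epoch containing $t$. Since $\ell_t$ is dominated by a geometric variable, $\E\ell_t^2\le2B^2$. In a readout round, put
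\[
\xi_t=\hat H_t+V_{1,t}-(H_t+h_t+a_t/2),\qquad E_t=\lambda(\hat C_t-a_ta_t^\top).
\]
Set both to zero in other rounds and after halting.

Let $\mathcal F_t$ be generated by the coins, readouts and probe data of the rounds before $t$. The adversary is adaptive, so $f_t$, $h_t$ and $H_t$ are $\mathcal F_t$-measurable. No play has yet depended on the random choices made inside \textsc{Accumulate} during the current epoch, so these are independent of $\mathcal F_t$. Lemma \ref{L3} therefore applies conditionally on $\mathcal F_t$ and on a readout at $t$. Together with Lemma \ref{L4}, it shows that $\xi_t$ and $E_t$ are martingale differences.

\emph{Step 1: the matrix $A_t$.} Choose $c$ so that $\lambda\le1/9$ and so that $\|\lambda\hat C_t\|_F$ and $\|E_t\|_F$ are at most $1/(4\sqrt{\ln2T})\le1/4$. Let $\tau$ be the first $t\le T$ with $\|\sum_{s<t}E_s\|_F>1/(2\eta)$, and let $\tau=T+1$ if there is none. Since $1/(2\eta)\ge\sqrt T/2$, inequality \eqref{pin} gives $\Pr[\tau\le T]\le1/T$. The rounds $t\ge\tau$ thus cost at most $1$ in expectation. An unfinished last epoch costs at most its expected length, which is at most $B$.

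Below, $\sum$ runs over all $t<\tau$ and $\sum'$ over the readout rounds $t<\tau$. For $t<\tau$ we have $A_t\succeq I/(2\eta)$, so the algorithm has not halted. Moreover,
\[
A_{t+1}\succeq\tfrac12A_t,\qquad A_t\succeq\tfrac12\bar A_t,\qquad\text{where }\bar A_t=I/\eta+\lambda\sum_{\text{readouts }s<t}a_sa_s^\top.
\]
Write $\ip vw_t=v^\top A_t^{-1}w$ and $|v|_t^2=\ip vv_t\le2\eta\|v\|^2$. The number $\lambda a_t^\top\bar A_t^{-1}a_t$ lies in $[0,1]$, so it is at most $2\ln(\det\bar A_{t+1}/\det\bar A_t)$. Telescoping gives
\begin{equation}\label{pot}
{\sum}'|a_t|_t^2\le\frac{4n\ln(1+T)}\lambda.
\end{equation}
Readouts have probability $1/B$ and $\E\ell_t^2\le2B^2$. Lemmas \ref{L3} and \ref{L4} therefore give
\begin{equation}\label{noise}
\E{\sum}'\|\hat H_t-H_t\|^2=O(\Lambda T),\quad
\E{\sum}'\|V_{1,t}\|^2=O(T),\quad
\E{\sum}'\|\xi_t\|^2=O(\Lambda T).
\end{equation}

\emph{Step 2: the regret of completed epochs.} Let $v_t=\hat H_t+V_{1,t}$. The optimality condition in Step 11 of the algorithm gives, for $x\in\K$,
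\[
\ip{v_t}{y_t-x}\le\tfrac12\|y_t-x\|_{A_{t+1}}^2-\tfrac12\|y_{t+1}-x\|_{A_{t+1}}^2+\tfrac12v_t^\top A_{t+1}^{-1}v_t.
\]
The last term is at most $2|\hat H_t|_t^2+2|V_{1,t}|_t^2$. In the first term, substitute $A_{t+1}=A_t+\lambda a_ta_t^\top+E_t$. Note that
\[
\tfrac\lambda2\ip{a_t}{y_t-x}^2\le\tfrac12|\ip{a_t}{y_t-x}|,\qquad
\ip{a_t}{d_t}\le|\hat H_t|_t^2+36B^2|a_t|_t^2.
\]
Use \eqref{sub} in ordinary rounds and Lemma \ref{L4} in readout rounds, and telescope. The regret of the completed epochs before $\tau$, against $x$, is at most
\begin{equation}\label{main}
4+\frac1{2\eta}+{\sum}'\Big(\ip{h_t}{d_t}+3|\hat H_t|_t^2+2|V_{1,t}|_t^2+36B^2|a_t|_t^2\Big)+\mathcal E(x),
\end{equation}
where
\[
\mathcal E(x)={\sum}'\Big(\ip{\xi_t}{x-y_t}+\tfrac12(y_t-x)^\top E_t(y_t-x)\Big).
\]
The terms of $\mathcal E(x)$ that do not involve $x$ have mean zero. By orthogonality of martingale differences and \eqref{noise},
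\[
\E\max_{x\in\K}\mathcal E(x)\le\E\Big\|{\sum}'\xi_t\Big\|+\E\Big\|{\sum}'E_ty_t\Big\|+\tfrac12\E\Big\|{\sum}'E_t\Big\|_F=O(\sqrt{\Lambda T}).
\]

\emph{Step 3: the overshoot cancels the cost of waiting.} If an epoch, finished or not, has last round $e$, then the sum of $2\ip{h_t}{H_t}_t+|h_t|_t^2$ over that epoch equals $|H_e+h_e|_e^2\ge0$. Also $|H_e|_e^2\le2|H_e+h_e|_e^2+2|h_e|_e^2$. Hence
\[
{\sum}'|H_t|_t^2\le4\sum\ip{h_t}{H_t}_t+8\eta T.
\]
Put $\Gamma=\E\sum\ip{h_t}{H_t}_t$. Since $\hat H_t$ is unbiased, \eqref{noise} gives $\E\sum'|\hat H_t|_t^2\le4\Gamma+O(\eta\Lambda T)$.

On the other hand, $h_t$ is fixed before the coin of round $t$ is used. Therefore
\[
\E{\sum}'\ip{h_t}{d_t}=\frac1B(-12B)\,\Gamma=-12\Gamma.
\]
The first two summands in \eqref{main} thus contribute at most $O(\eta\Lambda T)$ in expectation. The third contributes $O(\eta T)$ by \eqref{noise}. The fourth contributes $O(B^2n\lambda^{-1}\log T)=O(n^{19}\log^{3/2}T)$ by \eqref{pot}. Since $\Lambda\le1+2n/2^q$, Lemma \ref{L1} completes the proof.
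\end{proof}

\section{Lower bounds}\label{S4}

All three lower bounds rest on one estimate.

\begin{lemma}\label{L5}
Let $w$ be uniform on the unit sphere of $\R^n$. Suppose an algorithm makes at most $Q\ge1$ queries of $q$ qubits to the function $\ip w\cdot$ on $\R^n$, and outputs an orthogonal projector $\Pi$ of rank at most two. Then
\[
\E\|\Pi w\|^2\le5Q(q+1)/n.
\]
The bound for $q=0$ also holds for classical algorithms that receive exact real values.
\end{lemma}

\begin{theorem}\label{T3}
Let $\K$ be a Euclidean ball of diameter $D$. Let the player make at most $k\ge1$ queries of $q\ge1$ qubits per round. The following expected regret can be forced with linear losses.
\begin{itemize}
\item[(a)] $\Omega(DG\min\{T,\sqrt{T(1+n/(kq))}\})$, by a completely adaptive adversary.
\item[(b)] $\Omega(DG\sqrt{T(1+n/(kq))})$, by an oblivious adversary, if $T\ge n^3$ and the player is memoryless.
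\item[(c)] $\Omega(DG\sqrt{T(1+n/(k2^q))})$, by an oblivious adversary, if $T\ge n^3$.
\end{itemize}
Parts (a) and (c) allow unlimited quantum memory.
\end{theorem}

\begin{proof}
Rescale so that $\K$ is the unit ball and $G=1$. The losses $\pm\ip{e_1}\cdot$ with independent uniform signs force $\Omega(\sqrt T)$. It remains to obtain the terms involving $n$.

(a) Let $L=\min\{T,\lfloor n/(10k(q+1))\rfloor\}$. If $L=0$, the bound $\Omega(\sqrt T)$ suffices. Otherwise use $M=\lfloor T/L\rfloor$ blocks of $L$ rounds, followed by zero losses.

In block $b$, the adversary draws a fresh uniform unit vector $w$. Let $Z_{b-1}$ be the sum of the gradients of all earlier blocks. After seeing $x_t$, it takes the projector $\Pi_t$ onto $\operatorname{span}\{x_t,Z_{b-1}\}$ and sets
\[
f_t(x)=\ip{(I-\Pi_t)w}x.
\]
The player's loss is always zero, so $\Reg=\|Z_M\|$.

Condition on the history before the block. A query to $f_t$ at $p$ is a query to $\ip w\cdot$ at $(I-\Pi_t)p$, and $\Pi_t$ is determined by the player's classical data. Lemma \ref{L5} with $Q=kL$ gives $\E\|\Pi_tw\|^2\le1/2$. Hence $z_b=Z_b-Z_{b-1}$ satisfies $\E\|z_b\|\ge\E\ip w{z_b}\ge L/2$. Since $z_b\perp Z_{b-1}$,
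\[
\E\|Z_M\|=\E\Big(\sum_b\|z_b\|^2\Big)^{1/2}\ge\frac1{\sqrt M}\sum_b\E\|z_b\|\ge\frac{L\sqrt M}2\ge\sqrt{TL/8}.
\]

(b), (c) In (b), put $L=5k(q+1)$. In (c), put $L=5k2^q$ and give the player the exact values at all points of its lists. It can then simulate its quantum registers classically, using $k2^q$ evaluations per round. In both cases the history is classical. Given the history, Lemma \ref{L5} applies to one round with the bound $L/n$.

Put $\gamma=n/\sqrt{32TL}$, so that $\gamma\sqrt n\le1/2$. Draw $s\in\{\pm1\}^n$ uniformly. Let $f_t=\ip{w_t}\cdot$, where the $w_t$ are independent given $s$, with density $1+\gamma\ip sw$ relative to the uniform law on the sphere. Their mean is $\gamma s/n$.

Fix a history, and let $o$ be the classical data produced in the next round. Write $\E_0$ for expectation under uniform $w$, and put $\mu(o)=\E_0[w\mid o]$. Apply Lemma \ref{L5} to the projector onto $\mu(o)$. With Jensen's inequality, it gives $\E_0\|\mu\|^2\le L/n$.

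Under $s$, the law of $o$ has density $1+\gamma\ip s{\mu(o)}\ge1/2$ relative to its law under uniform $w$. Let $s^j$ be $s$ with coordinate $j$ flipped. The relative entropy between the laws of $o$ under $s$ and $s^j$ is at most their $\chi^2$-divergence, hence at most $8\gamma^2\E_0\mu_j^2$. By the chain rule, the laws $P_s$ of the whole transcript satisfy
\[
\sum_j\mathrm{KL}(P_s\|P_{s^j})\le8\gamma^2TL/n=n/4.
\]
The squared Hellinger distance is at most the relative entropy, so Cauchy--Schwarz gives
\[
|\E_{P_s}x_{t,j}-\E_{P_{s^j}}x_{t,j}|^2\le2\,\mathrm{KL}(P_s\|P_{s^j})\,\big(\E_{P_s}x_{t,j}^2+\E_{P_{s^j}}x_{t,j}^2\big).
\]
Average over $s$, sum over $j$, and use Cauchy--Schwarz and $\|x_t\|\le1$:
\[
|\E\ip s{x_t}|\le\tfrac12\,\E_s\sum_j|\E_{P_s}x_{t,j}-\E_{P_{s^j}}x_{t,j}|\le\tfrac12\sqrt{n/4}\cdot2=\sqrt n/2.
\]
Against the point $-s/\sqrt n$, the expected regret is therefore at least $T\gamma/(2\sqrt n)=\sqrt{nT/(128L)}$.
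\end{proof}

\section{Conclusion}

With $O(1)$ queries per round on lists of $N$ points, the long-horizon minimax regret is $\Theta(DG\sqrt{T(1+n/\log N)})$ if the adversary sees the current play or the player is memoryless. Otherwise it is $\Theta(DG\sqrt{T(1+n/N)})$, the same as if all $N$ values were revealed.

Theorem \ref{T2} is a bound in expectation, and its additive term is large and has not been optimized. Some polynomial restriction on the horizon is unavoidable. Indeed, by Lemma \ref{L5}, one fixed random linear loss forces linear regret while $T\le n/(10k(q+1))$. Finding the horizon at which logarithmically many query qubits become sufficient remains open, as does the corresponding trade-off for strongly convex losses.

\appendix
\section{Notations and definitions}\label{AppA}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The map $P_\K$ is Euclidean projection onto $\K$.

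A random vector $\xi\in\R^n$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\ip v\xi}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Averaging this over $v\sim\mathcal N(0,I/(2\sigma^2))$ gives
\begin{equation}\label{norm}
\E\exp(\|\xi\|^2/4\sigma^2)\le2^{n/2}.
\end{equation}
We also use \cite[Theorem 3.5]{Pinelis}: a martingale $(N_t)$ in a Hilbert space, with $N_0=0$ and increments of norm at most $b$, satisfies
\begin{equation}\label{pin}
\Pr\Big[\max_{t\le T}\|N_t\|\ge r\Big]\le2\exp\big(-r^2/(2Tb^2)\big).
\end{equation}

\section{Proof of Lemmas}\label{AppB}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $\rho$ be the side length of the cube from which $z$ is drawn. Given the directions, take $r>0$ so small that $z\pm rv_a\in\K$ for every $a$ and every $z$ in the cube. Query the list $z+rv_a$ with phases $e^{if(z+rv_a)/r}$. Up to a global phase, this differs from the ideal query by the phases
\[
R(v_a),\qquad R(v)=\frac{f(z+rv)-f(z)}r-\ip gv\ge0.
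\]
Put $\varphi(z)=(f(z+rv)-f(z))/r$, so that $|\varphi|\le\|v\|$. The laws of $z$ and $z-rv$ are within $r\|v\|_1/\rho$ in total variation. Hence
\[
\E R(v)\le\E[R(v)+R(-v)]=\E[\varphi(z)-\varphi(z-rv)]\le2r\|v\|\|v\|_1/\rho.
\]
Condition on the past, on $f$ and on the directions, and purify the input state. Its address probabilities $\pi_a$ do not depend on $z$. Since $|e^{iR}-1|^2\le2R$, the expected squared distance between the real and ideal outputs is at most $2\sum_a\pi_a\E R(v_a)$.

For a noisy derivative, return $(f(z+rv_0)-f(z))/r+\mathcal N(0,1)$. Given $z$, its law is within $R(v_0)$ of the ideal law in total variation.

These errors tend to zero with $r$, uniformly in $f$ and in the input state. Choose $r$ so that each query contributes at most $\delta'/(2T)$ in trace distance, and replace the queries one at a time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
After the ideal query, the state is $\bigotimes_j(\ket0+e^{i\theta\ip g{u_j}}\ket1)/\sqrt2$. Put $\gamma=e^{-\theta^2\|g\|^2/2}$. Gaussian integration by parts gives
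\[
\E Y_ju_j=\E\,u_j\sin(\theta\ip g{u_j})=\theta\gamma g,
\]
so $\E V=\gamma g$. Since $|\ip v{Y_ju_j}|=|\ip v{u_j}|$, the centered summands are $O(1)$-subgaussian. They are independent, so $V-\gamma g$ is $O(1/\ell)$-subgaussian.

The count $X_-$ is independent of $V$. It is binomial with parameters $\ell$ and $\beta=(1-\gamma)/2\le2^{-12}$. Thus
\[
\E F(X_-)=\sum_{i=0}^\ell(2\beta)^i=\frac{1-(2\beta)^{\ell+1}}\gamma.
\]
On $\{0,\dots,\ell\}$, the function $F$ is increasing and at most $2^{\ell+1}$. Also $\Pr[X_->\ell/4]\le2^\ell\beta^{\ell/4}\le4^{-\ell}$. Therefore
\[
0\le1-\gamma\E M\le(2\beta)^{\ell+1}+2^{1-\ell}\le3\cdot2^{-\ell},
\]
which proves both claims about $\E\hat g_t=(\gamma\E M)g$.

Next, $\binom xi/\binom\ell i\le(x/\ell)^i$ gives $1\le M\le2$. For $x+1\le\ell/4$,
\[
F(x+1)-F(x)=\sum_{i=1}^\ell2^i\,\frac i\ell\,\frac{\binom x{i-1}}{\binom{\ell-1}{i-1}}\le\frac2\ell\sum_{i\ge1}i\,2^{1-i}=\frac8\ell.
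\]
By the bounded differences inequality, $M-\E M$ is $O(1/\ell)$-subgaussian. Finally, write $\xi_t=M(V-\gamma g)+(M-\E M)\gamma g$, and bound its moment generating function by conditioning first on $M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
\emph{One call.} The vectors $\ket{w_j}=(2\ket s\bra s-I)\ket{j,0}$ are orthonormal, and $\ket s=m^{-1/2}\sum_j\ket{w_j}$. So the $J_j$ generate rotations in mutually orthogonal planes. They commute, and $\sum_j\|J_jv\|^2=\|v\|^2$ for every $v$. With $\bar c=\frac1m\sum_{j\in S}\cos u_j$,
\begin{equation}\label{psi}
\begin{aligned}
\psi=W(u)\ket s&=\frac1{\sqrt m}\sum_{j\in S}\big(\cos u_j\ket{w_j}+\sin u_j\ket{j,1}\big)\\
&=\frac1{\sqrt m}\sum_{j\in S}\big((2\bar c-\cos u_j)\ket{j,0}+\sin u_j\ket{j,1}\big).
\end{aligned}
\end{equation}
In particular $\|\psi-\ket s\|\le\Delta$. The ideal query is $U=e^{i\varepsilon X}$, where
\[
X=\sum_{j\in S}g_j\big(\ket{j,0}\bra{j,1}+\ket{j,1}\bra{j,0}\big).
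\]
The discarded register is in the state $\chi(u)=W(u)^\dagger U\psi$. We have $\partial_j\chi=W(u)^\dagger[U,J_j]\psi$ for $j\in S$, and $\partial_j\chi=0$ otherwise. Define $\alpha(u)\in\R^n$ by $\alpha_j=-i\ip\chi{\partial_j\chi}$. It is real because $\|\chi\|=1$.

\emph{The mean of $\alpha$.} In the address basis, $\psi$ is real, $J_j$ is real antisymmetric, and $X$ is diagonal with entries $X_a\in[-1,1]$. Thus $\ip\psi{J_j\psi}=0$, and for $j\in S$,
\[
\alpha_j=i\ip{U\psi}{J_jU\psi}=-\sum_{a,b}\psi_a\psi_b(J_j)_{ab}\sin\big(\varepsilon(X_b-X_a)\big).
\]
By \eqref{omega}, averaging over $\omega$ makes this exactly linear in $g$:
\[
\E_\omega\alpha_j=\frac{c_0}{\sqrt m}\ip\psi{[X,J_j]\psi}=\frac{c_0}{\sqrt m}\,\partial_j\ip\psi{X\psi}.
\]
By \eqref{psi}, $\ip\psi{X\psi}=\frac2m\sum_{k\in S}g_k(2\bar c-\cos u_k)\sin u_k$. Hence $\E_\omega\alpha=2c_0m^{-3/2}M_S(u)g$, where $M_S$ is supported on $S\times S$ and
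\[
(M_S)_{jk}=\delta_{jk}(2\bar c\cos u_j-\cos2u_j)-\tfrac2m\sin u_j\sin u_k.
\]
Let $\Pi_S$ be the coordinate projector. The coefficient of $\delta_{jk}$ is within $2\Delta^2$ of $1$, and the rank-one part has norm at most $2\Delta^2$. So $-4\Delta^2\Pi_S\preceq M_S-\Pi_S\preceq4\Delta^2\Pi_S$.

Put $\kappa_0=2c_0/(n\sqrt m)$ and $L(u)=\frac nm\E_SM_S(u)$. Averaging over $\omega$, $S$ and $z$ gives
\[
\E\alpha(u)=\kappa_0L(u)\bar g(p),\qquad\|L(u)-I\|\le4\Delta^2\le\tfrac14.
\]
The density $\phi^2$ is invariant under sign changes and permutations of coordinates. We may therefore define a scalar $\kappa$ by
\begin{equation}\label{kappa}
\kappa I=\kappa_0\int L(u)\phi(u)^2\,du.
\end{equation}
It satisfies $\frac34\kappa_0\le\kappa\le\frac54\kappa_0$ and $\|\kappa_0L(u)-\kappa I\|\le8\Delta^2\kappa_0$.

\emph{The size of the derivatives.} Put $C_j=\cos(\varepsilon g_j)$, and let $\bar C$ be its average over $S$. We have
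\begin{align*}
UJ_j\ket s&=m^{-1/2}\big(C_j\ket{j,1}+i\sin(\varepsilon g_j)\ket{j,0}\big),\\
J_jU\ket s&=m^{-1/2}\big((2\bar C-C_j)\ket{j,1}-i\sin(\varepsilon g_j)\ket{w_j}\big).
\end{align*}
The vectors $\ket{w_j}$ were chosen so that $\ket{j,0}+\ket{w_j}=2m^{-1/2}\ket s$. Consequently
\[
[U,J_j]\ket s=\frac{2i}m\sin(\varepsilon g_j)\ket s+\frac2{\sqrt m}(C_j-\bar C)\ket{j,1}.
\]
Here $\sum_j(C_j-\bar C)^2\le\sum_j(1-C_j)^2\le\varepsilon^4\|\Pi_Sg\|^2/4$. Also $\sum_j\|[U,J_j]v\|^2\le4\|U-I\|^2\|v\|^2$ for every $v$, and $\|U-I\|\le|\varepsilon|\,\|\Pi_Sg\|$. Taking $v=\psi-\ket s$ gives
\[
\sum_j\|\partial_j\chi\|^2\le2\Big(\frac{4\varepsilon^2}{m^2}+\frac{\varepsilon^4}m+4\varepsilon^2\Delta^2\Big)\|\Pi_Sg\|^2.
\]
Now $\varepsilon=\omega/\sqrt m$, $\Delta\le1/m$ and $\E\|\Pi_Sg\|^2\le m/n$. Therefore
\begin{equation}\label{metric}
\E\sum_j\|\partial_j\chi\|^2=O\Big(\frac1{nm^2}\Big)=O(\Lambda\kappa_0^2).
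\end{equation}

\emph{Many calls.} Fix the classical random choices and keep the discarded registers. The joint state is $\Psi(u)=\phi(u)\bigotimes_t\chi_t(u)$. It is smooth on the cube and vanishes on the boundary. So $-i\partial_j$ multiplies its Fourier coefficients by $P_j$, and Parseval's identity gives the first two moments of $P$.

The mean of $P$ is $\int\phi^2\sum_t\alpha_t$. Its average over the classical choices is $\kappa H$ by \eqref{kappa}. Thus $\E\hat H=H$.

For the second moment, put $h_t=\bar g_t(p_t)$ and $\zeta_{t,j}=(-i\partial_j-\kappa h_{t,j})\chi_t$. Expand $(-i\partial_j-\kappa H_j)\Psi$ by the product rule. The numbers $\ip{\chi_t}{\zeta_{t,j}}=\alpha_{t,j}-\kappa h_{t,j}$ are real, so the cross terms with $-i\partial_j\phi$ vanish. We obtain
\[
\E\|P-\kappa H\|^2=\int\|\nabla\phi\|^2+\int\phi^2\,\E\Big[\sum_{t,j}\|\zeta_{t,j}\|^2+\sum_{t\ne t'}\ip{\alpha_t-\kappa h_t}{\alpha_{t'}-\kappa h_{t'}}\Big].
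\]
The first term equals $n\pi^2/(4\Delta^2)$. The sum over $t,j$ contributes $O(\ell\Lambda\kappa_0^2)$ by \eqref{metric}. For fixed $u$, the vectors $\alpha_t-\kappa h_t$ are independent, with means of norm at most $8\Delta^2\kappa_0$. So the last sum contributes at most $64\Delta^4\kappa_0^2\ell^2$. Dividing by $\kappa^2$,
\[
\E\|\hat H-H\|^2=O\big(n^3m/\Delta^2+\Lambda\ell+\Delta^4\ell^2\big)=O\big(B+\Lambda\ell+\ell^2/B\big).
\]
Since $\ell\le B+\ell^2/B$, the lemma follows.
\end{proof}

\noindent\emph{Remark (finite memory).} Replace each interval $[-\Delta,\Delta]$ by the midpoints of $M\ge2$ equal cells, and use the discrete Fourier transform in \textsc{Read}. The step function built from the grid values of $\Psi$ has unit norm. It is within $O(nT/M)$ of $\Psi$, since $\|\partial_j\chi_t\|\le2$. At each of the $M^n$ lowest frequencies, its Fourier coefficient is the discrete amplitude times a factor of modulus at most one. By the second-moment bound, these frequencies carry all but $\mathrm{poly}(nT)/M^2$ of the expected weight of $\Psi$. So some $M=\mathrm{poly}(nT)$ changes the law of each readout by at most $T^{-2}$, and $O(n\log(nT))$ memory qubits suffice.

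\begin{proof}[Proof of Lemma \ref{L4}]
The norm bounds are immediate. The vector $\nu$ lies in the normal cone of $\K$ at $x_t$, so $\ip\nu{x_t-x}\ge0$ for $x\in\K$. Since $\|\bar g_t(x_t)\|\le1$, we also have $\ip{\bar g_t(x_t)+\nu}{y+d-x_t}\ge0$. Adding both to \eqref{sub} gives
\[
f_t(x_t)-f_t(x)\le\ip{h+a}d+\ip{h+a}{y-x}+2/T.
\]
Now take $x=y$ in this inequality, and add \eqref{sub} at the point $y$. This gives
\[
f_t(x_t)-f_t(x)\le\ip{h+a}d+\ip h{y-x}+4/T.
\]
Taking the smaller of the two bounds proves the claim, because $\min\{0,b\}=b/2-|b|/2$.

Given $s_i=1$, the mean of $V_i$ is $h+a$. Given $s_i=-1$, it is $h$. So $\E V_i=h+a/2$ and $\E s_iV_i=a/2$. The two probes are independent, hence $\E\hat C=aa^\top$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
The bound is trivial if $Q+2>n$, so assume $Q+2\le n$. Consider first a classical algorithm with exact values. Append two queries whose span contains the range of $\Pi$. By Gram--Schmidt, and by replacing redundant queries with new ones, we may take the $Q+2$ query vectors to be orthonormal. By rotational invariance, the answers then have the law of $(w_1,\dots,w_{Q+2})$.

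Write $w=Z/\|Z\|$ with $Z$ a standard Gaussian vector. Then $nw_j^2=\E[Z_j^2\mid w]$, so Jensen's inequality gives
\[
\E e^{n\|\Pi w\|^2/4}\le\E e^{(Z_1^2+\dots+Z_{Q+2}^2)/4}=2^{(Q+2)/2}.
\]

Now consider a quantum algorithm. Fix $w$ and the private randomness, and purify the computation. Let $\psi_o$ be the unnormalized final vector for a sequence $o$ of measurement outcomes. Insert the projectors onto the address basis before each query. This writes $\psi_o=\sum_a\psi_{o,a}$, a sum over at most $2^{qQ}$ address sequences. Hence
\[
\|\psi_o\|^2\le2^{qQ}\sum_a\|\psi_{o,a}\|^2.
\]
The last sum is the probability of $o$ for the modified algorithm that measures the address before each query. That algorithm can be simulated classically with $Q$ exact values. Therefore $\E e^{n\|\Pi w\|^2/4}\le2^{qQ+(Q+2)/2}$ for the quantum algorithm. By Jensen's inequality,
\[
n\,\E\|\Pi w\|^2\le4\ln2\,\big(qQ+(Q+2)/2\big)\le5Q(q+1).\qedhere
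\]
\end{proof}

\end{document}
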